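# On the Dimension-Free Query Complexity of Nash Equilibria and Fixed Points under Flat Gaussian Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex games in $n$ variables that are known except for an $n\times n$ interaction matrix $J$. The known part need not be monotone, potential, separable or regular. The concatenated gradient map is only required to be continuous, and $L$-Lipschitz in the aggregate $Jx$. The matrix is drawn from a known centered Gaussian law that is *flat*: the covariance of its entries is at most $I/n$, with arbitrary correlations. If the strategy profiles lie in a ball of radius $R$, then $\tilde O(\varepsilon^{-18})$ products with $J$ and $J^\top$ suffice to find a profile with Nikaido–Isoda gap at most $\varepsilon LR^2$, with probability tending to one as $n\to\infty$. Under additive sampling noise of bounded variance that is independent of $J$, the sample complexity is also polynomial in $1/\varepsilon$ and independent of $n$. Both statements follow from a theorem on general equations of Brouwer type, proved by combining stochastic control with Morse theory. For such equations we also show that a non-Gaussian law with the same covariance bound can force $\Omega(n^{1/5})$ products. All bounds count queries, not running time.

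## 1. Introduction

Consider $N$ players, where player $\nu$ selects $x^\nu$ from a compact convex set $\mathcal X^\nu$ and incurs a cost $\theta_\nu(x^\nu,x^{-\nu})$ that is convex and differentiable in $x^\nu$. Let $\mathcal X=\prod_\nu\mathcal X^\nu\subset\mathbb R^n$ and $F=(\nabla_{x^\nu}\theta_\nu)_{\nu=1}^N$. The Nikaido–Isoda (**NI**) function [16] gives rise to the gap functions
$$V_\alpha(x)=\max_{y\in\mathcal X}\sum_{\nu=1}^N\Big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})-\tfrac\alpha2\|x^\nu-y^\nu\|^2\Big],\qquad \alpha\ge0 .$$
Their zeros in $\mathcal X$ are the Nash equilibria, and $V=V_0$ is the total regret of the players. By convexity,
$$0\le V_\alpha(x)\le V(x)\le \max_{y\in\mathcal X}\langle F(x),x-y\rangle. \tag{1.1}$$

Marrinan, Shanbhag and Yousefian [12] minimize $V_\alpha$ by sampling, in order to treat uncertain games that are neither monotone nor potential. Their method reaches a stationary point, which is an equilibrium under a regularity condition from [25]. They leave open how widely that condition holds, and whether quasi-Nash equilibria of nonconvex games can also be computed.

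Behind both questions lies a more basic one. How much must be observed about an uncertain game before an equilibrium can be located, if the game has no favorable structure? We show that when the uncertainty is a flat Gaussian interaction matrix, the number of observations depends on the relative accuracy alone, whatever the rest of the game may be.

### 1.1. Prior research on equilibria beyond monotonicity

(i) *Descent on the **NI** function.* Von Heusinger and Kanzow [25] proved that $V_\alpha$ is differentiable for $\alpha>0$ and gave a condition under which its stationary points are equilibria. The scheme in [12] reaches $\varepsilon$-stationarity in $O(\varepsilon^{-2})$ iterations. It allows general expectation-valued costs. The uncertainty considered here is more specific, but the conclusion concerns the gap itself and needs no regularity condition.

(ii) *Worst-case query complexity.* Exponentially many queries are needed for Brouwer fixed points [10], for Nash equilibria with many players [2, 20], and for min-max problems [4]. Chen, Li and Yannakakis [5] showed that polynomially many queries suffice for $\ell_\infty$-contractions. Their algorithm, like ours, is efficient in queries but not in time.

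(iii) *Random games and random equations.* Galla and Farmer [7] found that learning in games with Gaussian payoffs is often chaotic. Gueddari, Hachem and Najim [8] use message passing to describe Lotka–Volterra equilibria with correlated Gaussian interactions in the strongly monotone regime. The closest work to ours consists of the incremental algorithms that originate with Subag [23]. Montanari and Subag [14] solve rotationally invariant Gaussian systems of equations. Montanari and Zhou [15] describe, through a stochastic control problem, the projections of a Gaussian matrix that a two-stage message passing scheme can reach. We borrow from this literature the idea of assembling a solution from many small martingale increments. Those analyses use invariance or separability to reduce to a low-dimensional problem, and no such reduction is available for an arbitrary game.

(iv) *Other ideas used here.* Deforming a self-generated random instance into the given one is the strategy of Beltrán and Pardo [3]. Steering a martingale onto a target by choosing the planes in which it diffuses appears in Soner and Touzi [22]. Our use of Morse indices follows the pattern of Andreotti and Frankel [1], and the mollification of a Bellman inequality is due to Krylov [11]. The lower bound combines a path embedding in the style of [6, 10] with a change of measure in the style of [21].

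### 1.2. Motivation, contributions, and outline

One could try to estimate the interaction matrix and then solve the estimated game. For a matrix with independent $N(0,1/n)$ entries this takes order $n$ products, since after $o(n)$ products the unexplored part still has norm $2-o(1)$. We find an equilibrium while almost all of the matrix remains unknown.

> **Contributions.** In (I) and (II), $J$ has a known flat Gaussian law, and computation between queries is unrestricted.
>
> **(I)** Let $\phi$ be any known continuous map from $\mathbb R^n$ to the unit ball, and let $\psi$ be any known continuous map at bounded distance from the identity. With probability $1-o(1)$, a point $w$ with $\|\psi(w)-J\phi(w)\|\le\varepsilon$ can be found from $\tilde O(\varepsilon^{-18})$ products with $J$ and $J^\top$. No modulus of continuity enters the bound. Under independent additive noise of bounded variance, $\varepsilon^{-O(1)}$ samples suffice at any fixed confidence (Theorem 4.3).
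>
> **(II)** Suppose that $\mathcal X$ lies in the ball of radius $R$ and $F(x)=\Phi(x,Jx)$, with $\Phi$ known, continuous, and $L$-Lipschitz in its second argument. The same bounds yield $V(x)\le\varepsilon LR^2$. Without convexity of the costs, they yield an approximate quasi-Nash equilibrium (Theorem 4.4).
>
> **(III)** Statement (I) fails if Gaussianity is dropped and only the covariance and norm bounds are kept. Then $\Omega(n^{1/5})$ products may be necessary (Theorem 4.5).

The algorithm moves the matrix along an Ornstein–Uhlenbeck chain that ends near $J$. It keeps a point on the graph of the current matrix and tries to steer it onto the set $\{(\phi(w),\psi(w))\}\subset\mathbb R^{2n}$. This target carries an $n$-dimensional homology class. As the control horizon grows, a low sublevel set of the value function can lose that class only at a critical point with at least $n$ nonpositive Hessian eigenvalues.

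Keeping the next increment in the span of $n$ such eigenvectors is a *square* linear system. Whatever part of it cannot be solved is matched by an equally large approximate kernel, and random motion in that kernel pays for the unsolved part. The class therefore survives, and this provides a good starting point.

Section 2 states the model and collects the probabilistic and topological tools. Section 3 presents the algorithm, and Section 4 proves the three results.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathbb B$ for the closed unit ball, and $\Pi$ for Euclidean projection. Subscripts $x,z$ denote the two halves of a vector in $\mathbb R^n\times\mathbb R^n$. The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $\log(1/\varepsilon)$. Terms $o(1)$ vanish as $n\to\infty$ at fixed accuracy, uniformly over all other problem data.

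## 2. Background and Preliminaries

### 2.1. The model and the oracle

**Definition 2.1 (Flat Gaussian matrix).** A random $n\times n$ matrix $J$ is *flat Gaussian* if its entries are jointly Gaussian and centered, and
$$\mathbb E\langle J,M\rangle^2\le \|M\|_F^2/n\qquad\text{for every matrix }M. \tag{2.1}$$
We denote its law by $\mathcal L$.

Degenerate laws are allowed. For example, (2.1) holds if the entries have variances at most $1/(2n)$ and the pairs $(J_{ij},J_{ji})$, $i\le j$, are independent, with any correlation inside each pair.

**Assumption 2.2 (The game).** The set $\mathcal X\subset R\,\mathbb B$ is nonempty, compact and convex, and $F(x)=\Phi(x,Jx)$. The map $\Phi:\mathcal X\times\mathbb R^n\to\mathbb R^n$ is continuous, and it is $L$-Lipschitz in its second argument. The matrix $J$ is flat Gaussian. The algorithm knows $\mathcal X$, $\Phi$ and $\mathcal L$.

This is the form taken by network games [18]. The basic example is
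$$\theta_\nu(x)=\theta^0_\nu(x)+L\langle x^\nu,(Jx)^\nu\rangle, \tag{2.2}$$
where $(\theta^0_\nu)$ is any known continuously differentiable convex game and $J$ has zero diagonal blocks. It includes polymatrix games with arbitrary mean payoffs and Gaussian perturbations that range from zero-sum to common-interest. In that case $R=\sqrt N$, and $V(x)\le\varepsilon LR^2$ says that the average regret is at most $\varepsilon L$.

We reduce the game to the following problem.

**Assumption 2.3 (The equation).** The maps $\phi:\mathbb R^n\to\mathbb B$ and $\psi:\mathbb R^n\to\mathbb R^n$ are continuous and known, and $\sup_w\|\psi(w)-w\|<\infty$.

By Brouwer's theorem, $\psi(w)=J\phi(w)$ then has a solution for every matrix $J$.

**Definition 2.4 (Oracles).** Given $v\in\mathbb R^n$, the *exact oracle* returns $Jv$ or $J^\top v$, as the algorithm requests. The *sampling oracle* uses $J+\Xi$ in place of $J$. Here $\Xi$ is a centered random matrix, drawn afresh at each call and independently of everything else, with $\mathbb E\|\Xi v\|^2\le\sigma^2\|v\|^2$ and $\mathbb E\|\Xi^\top v\|^2\le\sigma^2\|v\|^2$ for all $v$. Only oracle calls are counted.

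In (2.2), with costs defined on $\mathbb R^n$, the players' own gradients at $v$ give $Jv$, and the gradient of $\sum_\nu\theta_\nu$ then gives $J^\top v$. These are the two kinds of derivatives that occur in $\nabla V_\alpha$.

### 2.2. Flat Gaussian matrices

**Lemma 2.5 (Properties of flat laws).** Let $J$ be flat Gaussian.

(a) $\operatorname{Cov}(Jy)\preceq\|y\|^2I/n$ for every $y$.

(b) $\mathbb P(\|J\|>2+r)\le e^{-nr^2/2}$ for $r\ge0$.

(c) Let $Y$ be a random variable with at most $k$ values, which may depend on $J$. Using $(J,Y)$ and independent randomness, one can construct $W\sim\mathcal L$, independent of $Y$, with $\mathbb E\|J-W\|_F^2\le (2/n)\log k$.

*Proof.* For (a), take $M=vy^\top$ in (2.1).

For (b), add an independent centered Gaussian matrix to $J$ so that the sum has independent $N(0,1/n)$ entries. The sum has expected norm at most 2, so Jensen's inequality gives $\mathbb E\|J\|\le2$. Gaussian concentration gives the tail bound.

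For (c), Talagrand's inequality [24] states that $W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma)$ for a standard Gaussian measure $\gamma$ and any probability measure $\mu$. After a linear change of variables on its support, $\mathcal L$ satisfies this inequality with constant $2/n$. The law of $J$ given $Y=i$ has relative entropy at most $\log(1/\mathbb P(Y=i))$ with respect to $\mathcal L$. Couple it optimally with $\mathcal L$ and average over $i$. ∎

### 2.3. A minimax level

Let $\mathbb T$ be the torus obtained by identifying opposite faces of a cube centered at the origin of $\mathbb R^n$, and let $\mathcal M=\mathbb R^n\times\mathbb T$. With $\mathbb Z_2$ coefficients, $H_n(\mathcal M)=\mathbb Z_2$ is generated by $\{0\}\times\mathbb T$. For smooth $f:\mathcal M\to\mathbb R$ with compact sublevel sets, define
$$\operatorname{lev}(f)=\inf\{l:\ H_n(\{f\le l\})\to H_n(\mathcal M)\text{ is onto}\}.$$
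Clearly $|\operatorname{lev}(f)-\operatorname{lev}(f')|\le\sup|f-f'|$.

**Lemma 2.6 (Properties of the level).**

(a) If $l>\operatorname{lev}(f)$, then $\{f\le l\}$ meets the graph $\{(x,Mx)\}\subset\mathcal M$ of every matrix $M$.

(b) If all critical points of $f$ with value $\operatorname{lev}(f)$ are nondegenerate, then there is one of Morse index $n$.

*Proof.* (a) The complement of the graph is homeomorphic to $\mathbb R^n\times(\mathbb T\setminus\{0\})$, whose $H_n$ vanishes.

(b) Let $l=\operatorname{lev}(f)$. For small $r>0$, the set $\{f\le l+r\}$ arises up to homotopy from $\{f\le l-r\}$ by attaching a $j$-cell for each critical point of value $l$ and index $j$ [13, §3]. If no $n$-cell is attached, then $H_n(\{f\le l-r\})\to H_n(\{f\le l+r\})$ is onto. This contradicts the definition of $l$. ∎

**Lemma 2.7 (Growth of the level).** Let $(t,p)\mapsto f_t(p)$ be smooth on $[0,T]\times\mathcal M$, with $\partial_tf$ bounded and $f_t(x,z)\ge\lambda\|x\|^2$ for some $\lambda>0$. Let $\varrho\ge0$, $\operatorname{lev}(f_0)\le l_1$ and $l_1+\varrho T<l_2$. Suppose that $\partial_tf_t(p)\le\varrho$ whenever $p$ is a critical point of $f_t$ with value in $[l_1,l_2]$ and at least $n$ nonpositive Hessian eigenvalues. Then $\operatorname{lev}(f_T)<l_2$.

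*Proof.* Otherwise there is an interval $[t_1,t_2]$ on which $\operatorname{lev}(f_t)$ passes from $l_1$ to $l_2$ without leaving $[l_1,l_2]$. Fix $\varrho'$ with $\varrho<\varrho'<(l_2-l_1)/T$.

Let $\jmath$ be a bounded embedding of $\mathcal M$ in a Euclidean space. For each $t$, the function $f_t+\langle v,\jmath\rangle$ is Morse for almost every $v$ [9, Ch. 1, §7]. By Fubini's theorem there are $v_i\to0$ such that $f^i_t=f_t+\langle v_i,\jmath\rangle$ is Morse for almost every $t$. The Lipschitz functions $t\mapsto\operatorname{lev}(f^i_t)$ converge uniformly to $\operatorname{lev}(f_t)$. Hence, for large $i$, there is $\tau_i\in(t_1,t_2)$ at which $f^i_{\tau_i}$ is Morse and $\operatorname{lev}(f^i_t)$ has a derivative larger than $\varrho'$.

By compactness and the implicit function theorem, for $t$ near $\tau_i$ the critical points of $f^i_t$ with value at most $l_2+1$ lie on finitely many smooth nondegenerate branches. By Lemma 2.6(b), one branch $p_i(t)$ of index $n$ has critical value $\operatorname{lev}(f^i_t)$ along a sequence $t\to\tau_i$, and hence also at $\tau_i$. Taking difference quotients along that sequence gives $\partial_tf_{\tau_i}(p_i(\tau_i))>\varrho'$.

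Any limit point of $(\tau_i,p_i(\tau_i))$ is a critical point with value in $[l_1,l_2]$, at least $n$ nonpositive Hessian eigenvalues, and $\partial_tf\ge\varrho'$. This contradicts the hypothesis. ∎

## 3. A Tracking Algorithm for Computing Equilibria

From here through Theorem 4.3, Assumption 2.3 holds and $\mathcal L$ is a flat Gaussian law. The parameters in Table 1 are determined by a number $\lambda\in(0,\lambda_0]$, where $\lambda_0$ is a sufficiently small absolute constant.

| Role | Value |
|---|---|
| Horizon | $T=\log(1/\lambda)$ |
| Smoothing radius | $s=\lambda/T^2$ |
| Scale of the random start | $\kappa=\sqrt{190/\lambda}$ |
| Number of inner iterations | $m=\lceil 1/(\lambda s)\rceil$ |
| Time step | $\delta=s^3/m^2$ |
| Coefficients of the chain | $a=\sqrt{1-\delta}$, $\ b=\sqrt\delta$ |

*Table 1. Parameters.*

### 3.1. Inexact solution of the linearized equation

A *control* is a triple $\beta=(B_1,B_2,y)$, where $B_1,B_2$ are $n\times n$ matrices with $B_1^\top B_1+B_2^\top B_2=I$ and $y$ is a vector with $\|y\|\le2$. It specifies the $n$-plane $\{(B_1v,B_2v)\}\subset\mathbb R^{2n}$. The controls form a compact set. We call $(0,I,0)$ the *idle* control.

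Given matrices $W,Z$ and a vector $h$, let $A=B_2-WB_1$ and run gradient descent on $\frac12\|Av-Zy\|^2$:
$$v_0=\kappa h,\qquad v_{i+1}=v_i-\tfrac1{10}A^\top(Av_i-Zy),\qquad d=B_1v_m. \tag{3.1}$$
A *stage* maps the state $p=(x,z)$ to
$$S_\beta(p;W,Z,h)=\big(x+bd,\ \ az+bZx+b(aW+bZ)d\big). \tag{3.2}$$
The new state $(x^+,z^+)$ satisfies
$$z^+-(aW+bZ)x^+=a(z-Wx). \tag{3.3}$$
Thus a point on the graph of $W$ moves to the graph of $aW+bZ$.

**Lemma 3.1 (The displacement controls the residual).** Fix $\beta$, and fix $W$ with $\|W\|\le3$. Let $Z\sim\mathcal L$ and $h\sim N(0,I/n)$ be independent. Then
$$\tfrac52\,\mathbb E\|Av_m-Zy\|^2-\lambda\,\mathbb E\|d\|^2\le10^3s .$$
Moreover, $\eta=(d,\,Zy+Wd)$ is centered Gaussian with covariance $\Theta_W/n$, where $\|\Theta_W\|\le Cm$.

*Proof.* We have $\|A\|^2\le10$. Put $q(t)=(1-t/10)^m$, so that $tq(t)^2\le2/m$ on $[0,10]$. Solving (3.1) gives
$$v_m=\kappa\,q(A^\top A)h+A^\sharp Zy,\qquad A^\sharp=\tfrac1{10}\sum_{i<m}\big(I-\tfrac1{10}A^\top A\big)^iA^\top. \tag{3.4}$$
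Here $\|A^\sharp\|^2\le\sup_{0<t\le10}(1-q(t))^2/t\le m/10$. Since $\kappa^2\le m$, the claim about $\eta$ follows from Lemma 2.5(a).

Because $A$ is square, $A^\top A$ and $AA^\top$ have the same spectrum. We may therefore set
$$\omega=\tfrac1n\operatorname{tr}q(A^\top A)^2=\tfrac1n\operatorname{tr}q(AA^\top)^2 .$$
From $Av_m-Zy=\kappa Aq(A^\top A)h-q(AA^\top)Zy$ and Lemma 2.5(a),
$$\mathbb E\|Av_m-Zy\|^2\le2\kappa^2/m+4\omega .$$
Next, $B_2=A+WB_1$ implies $I\preceq19B_1^\top B_1+2A^\top A$. Multiplying on both sides by $q(A^\top A)$ and taking traces, we obtain
$$\omega\le\tfrac{19}n\|B_1q(A^\top A)\|_F^2+\tfrac4m\le\tfrac{19}{\kappa^2}\mathbb E\|d\|^2+\tfrac4m .$$
Since $190/\kappa^2=\lambda$, the quantity in the statement is at most $(5\kappa^2+40)/m\le10^3s$. ∎

### 3.2. Value functions

Define the target
$$\Gamma=\{(\phi(w),\psi(w)):w\in\mathbb R^n\}\ \cup\ \{(x,z):\|x\|\le3,\ \|z\|\ge20\}.$$
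The second set serves only to compactify the problem. It is far from the graph of any matrix of norm at most 3. Set
$$U_0(p)=\min\{1,\operatorname{dist}(p,\Gamma)^2\},\qquad U_{j+1}(p)=\min_\beta\mathbb E\,U_j\big(S_\beta(p;W,Z,h)\big), \tag{3.5}$$
where $W,Z\sim\mathcal L$ and $h\sim N(0,I/n)$ are independent. This recursion treats the current matrix as a fresh draw at every stage. Lemma 2.5(c) will justify doing so.

**Lemma 3.2 (Semiconcavity).** For every $j$, we have $0\le U_j\le1$, and $U_j-2\|\cdot\|^2$ is concave. Any function $U$ with these two properties is 3-Lipschitz and satisfies, wherever it is differentiable,
$$U(p+r)\le U(p)+\langle\nabla U(p),r\rangle+2\|r\|^2,\qquad\|\nabla U(p)\|^2\le8U(p). \tag{3.6}$$

*Proof.* We show by induction that
$$U_j(p+r)+U_j(p-r)-2U_j(p)\le2\big[(2-a^{2j})\|r_x\|^2+a^{2j}\|r_z\|^2\big].$$
Such an inequality is preserved by infima, so it holds for $j=0$. For a fixed control,
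$$S_\beta(p\pm r)=S_\beta(p)\pm(r_x,\ ar_z+bZr_x),$$
and $\mathbb E\|ar_z+bZr_x\|^2\le a^2\|r_z\|^2+b^2\|r_x\|^2$. This gives the induction step.

Thus $U_j-2\|\cdot\|^2$ is locally bounded and midpoint concave, hence concave. In particular $U_j$ is continuous, so the minimum in (3.5) is attained. Concavity gives the first inequality in (3.6). Taking $r=-\nabla U(p)/4$ gives the second, which implies the Lipschitz bound. ∎

### 3.3. Algorithm description

**Algorithm 1 (Tracking along a simulated chain).**

1. Draw $J_0\sim\mathcal L$. Choose $x_0\in2\mathbb B$ and an integer $K$ with $|K\delta-T|\le1$ such that $p_0=(x_0,J_0x_0)$ satisfies $U_K(p_0)<3\lambda$.
2. Draw independent $Z'_1,\dots,Z'_K\sim\mathcal L$. With $\gamma_k=ba^{K-k}/\sqrt{1-a^{2K}}$, define
$$Z_k=Z_k'+\gamma_k\Big(J-\sum_{i=1}^K\gamma_iZ_i'\Big),\qquad J_k=aJ_{k-1}+bZ_k .$$
3. For $k=0,\dots,K-1$:
   - round $p_k$ to a nearest point $\hat p_k\in n^{-1}\mathbb Z^{2n}$;
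   - let $\beta_k$ be a minimizer, fixed in advance, in the definition of $U_{K-k}(\hat p_k)$;
   - draw $h_{k+1}\sim N(0,I/n)$ and compute $p_{k+1}=S_{\beta_k}(p_k;J_k,Z_{k+1},h_{k+1})$.
4. Return $w$ with $\|(\phi(w),\psi(w))-p_K\|<2\sqrt\lambda$.

The conditions in steps 1 and 4 are relatively open, so the choices can be made measurably from fixed countable dense sets. If no choice exists, the algorithm returns $0$.

Each $Z_k$ and $J_k$ is a known matrix plus a known multiple of $J$, with coefficient in $[0,1]$. A product with one of them, or with its transpose, therefore costs one oracle call. A stage takes $2m+3$ products, so the total is at most
$$Q=(2m+3)(T+1)/\delta=O(\lambda^{-9}T^{13}). \tag{3.7}$$
With the sampling oracle, each product is replaced by a mini-batch average.

## 4. Convergence and complexity analysis

The main task is to show that step 1 can be carried out. We smooth the value functions in time and in space:
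$$\bar U_t=\sum_{j\ge0}e^{-t/\delta}\frac{(t/\delta)^j}{j!}\,U_j,\qquad u_t(p)=\mathbb E\,\bar U_t(p+sg),\quad g\sim N(0,I_{2n}/n).$$
Both functions have the properties in Lemma 3.2. Moreover, $u$ is smooth in $(t,p)$ and $|\partial_tu|\le1/\delta$. The function $\delta\,\partial_t\bar U_t$ is the Poisson average of $U_{j+1}-U_j$. Hence (3.5) gives, for every control $\beta$,
$$\delta\,\partial_tu_t(p)\le\mathbb E\,\bar U_t\big(S_\beta(p+sg;W,Z,h)\big)-u_t(p), \tag{4.1}$$
where $g,W,Z,h$ are independent.

**Lemma 4.1 (Slow growth at saddle points).** Let $n$ be sufficiently large in terms of $\lambda$. Suppose that $p=(x,z)$ satisfies $\|x\|\le2$, $\|z\|\le1/\lambda$ and $\nabla_zu_t(p)=0$. Suppose also that the Hessian of $u_t+\lambda\|x\|^2$ at $p$ has at least $n$ nonpositive eigenvalues. Then $\partial_tu_t(p)\le Cs$.

*Proof.* Let $H=\nabla^2u_t(p)\preceq4I$, and let $P_x$ be the projection onto the first $n$ coordinates. Take $n$ orthonormal eigenvectors of $H+2\lambda P_x$ with nonpositive eigenvalues as the columns of $\binom{B_1}{B_2}$. Let $P^\perp$ project onto their orthogonal complement. Then
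$$H\preceq5P^\perp-2\lambda P_x. \tag{4.2}$$

We apply (4.1) with $\beta=(B_1,B_2,x)$. The conditional moments given $W$ that occur below are bounded by polynomials in $\|W\|$ depending only on $\lambda$. By Lemma 2.5(b), the event $\|W\|>3$ therefore contributes $o(1)$ to each expectation. For large $n$ we absorb these terms into $C\delta s$.

With $\eta$ as in Lemma 3.1, we have $S_\beta(p+sg)=p+sg+b\eta+(0,e)$, where
$$e=(a-1)(z+sg_z+bWd)+bZ(sg_x+bd).$$
Define
$$\Sigma=(s^2I+\delta\Theta_W)^{1/2},\qquad D=\Sigma-sI,\qquad\tilde g=\Sigma^{-1}(sg+b\eta).$$
Given $W$, the vector $\tilde g$ has law $N(0,I_{2n}/n)$, so it is independent of $W$. Also $D\succeq0$ and $2sD+D^2=\delta\Theta_W$.

The new state equals $p+s\tilde g+D\tilde g+(0,e)$. Let $G=\nabla\bar U_t(p+s\tilde g)$, which exists almost surely and has norm at most 3. Applying (3.6) at $p+s\tilde g$ turns (4.1) into
$$\delta\,\partial_tu_t(p)\le\mathbb E\langle G,D\tilde g\rangle+\mathbb E\langle G_z,e\rangle+4\,\mathbb E\|D\tilde g\|^2+4\,\mathbb E\|e\|^2. \tag{4.3}$$
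We bound each term by $C\delta s$.

*The last two terms.* Since $\|D\|\le\delta\|\Theta_W\|/(2s)$ and $1-a\le\delta$,
$$\mathbb E\|D\tilde g\|^2\le C\delta^2m^2/s^2=C\delta s,\qquad\mathbb E\|e\|^2\le C(\delta^2\lambda^{-2}+\delta s^2+\delta^2m)\le C\delta s .$$

*The first term.* Gaussian integration by parts gives $\mathbb E[G\tilde g^\top]=(s/n)H$. Using the independence of $D$ and $\tilde g$, then (4.2), and then $2sD=\delta\Theta_W-D^2$, we get
$$\mathbb E\langle G,D\tilde g\rangle=\frac sn\,\mathbb E\operatorname{tr}(HD)\le\delta\Big(\tfrac52\mathbb E\|P^\perp\eta\|^2-\lambda\,\mathbb E\|d\|^2\Big)+\lambda\,\mathbb E\|D\tilde g\|^2 .$$
Now $\eta-(B_1v_m,B_2v_m)=(0,\,Zx-Av_m)$, so $\|P^\perp\eta\|\le\|Av_m-Zx\|$. Lemma 3.1 bounds the right-hand side by $C\delta s$.

*The second term.* We have $\mathbb E[G_z\mid W]=\nabla_zu_t(p)=0$, so $(a-1)z$ contributes nothing. The part $(a-1)(sg_z+bWd)$ contributes at most $C\delta(s+\sqrt{\delta m})\le C\delta s$. What remains of $e$ is $bZ(\Sigma\tilde g)_x$.

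Condition on $W$. Then $Z$ and $\tilde g$ are jointly Gaussian, so $\bar Z(\tilde g)=\mathbb E[Z\mid\tilde g]$ is linear in $\tilde g$. Its covariance is at most $I/n$ and has rank at most $2n$. Hence $\mathbb E\|\bar Z(\tilde g)\|_F^2\le2$.

As $G$ is a function of $\tilde g$, we may replace $Z(\Sigma\tilde g)_x$ by $\mathsf b(\tilde g,\tilde g)$, where $\mathsf b(v,v')=\bar Z(v)(\Sigma v')_x$ is bilinear. Let $\tilde g'$ be an independent copy of $\tilde g$. The variance formula for Gaussian quadratic forms, applied to each coordinate, gives
$$\mathbb E\|\mathsf b(\tilde g,\tilde g)-\mathbb E\,\mathsf b(\tilde g,\tilde g)\|^2\le2\,\mathbb E\|\mathsf b(\tilde g,\tilde g')\|^2\le4\|\Sigma\|^2/n .$$
Since $G_z$ is centered, $|\mathbb E\langle G_z,\mathsf b(\tilde g,\tilde g)\rangle|\le6\|\Sigma\|/\sqrt n$. Averaging over $W$ shows that this contribution is $o(1)$. ∎

**Proposition 4.2 (Existence of a starting point).** Let $n$ be sufficiently large in terms of $\lambda$. For every matrix $J_0$ with $\|J_0\|\le3$, step 1 of Algorithm 1 has a solution $(x_0,K)$.

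*Proof.* We first show that
$$u_t(x,z)\le s^2\qquad\text{if }\|x\|\le2,\ \|z\|\ge1/\lambda,\ 0\le t\le T. \tag{4.4}$$
By Chebyshev's inequality, the indices $j>(T+1)/\delta$ have Poisson weight at most $T\delta$. For the other indices, $a^j\ge\sqrt\lambda/2$. Starting from $(x',z')=(x,z)+sg$, the idle control leads after $j$ stages to
$$\big(x',\ a^jz'+\sqrt{1-a^{2j}}\,Z'x'\big),\qquad Z'\sim\mathcal L .$$
This point lies in the second part of $\Gamma$ whenever $\|sg\|\le1$ and $\|Z'\|\le3$. Hence $u_t(x,z)\le T\delta+o(1)\le s^2$.

Choose a smooth, compactly supported $\chi:\mathbb R^n\to[0,1]$ that equals 1 on $(2/\lambda)\mathbb B$, and set
$$f_t(x,z)=\chi(z)u_t(x,z)+\lambda\|x\|^2 .$$
Choose also a continuous, compactly supported $\chi_1:\mathbb R^n\to[0,1]$ that equals 1 on the ball of radius $20+\sup_w\|\psi(w)-w\|$. The map
$$w\mapsto\big(\chi_1(w)\phi(w),\ w+\chi_1(w)(\psi(w)-w)\big) \tag{4.5}$$
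takes values in $\Gamma\cap\{\|x\|\le1\}$ and equals $(0,w)$ outside a compact set.

Take the cube defining $\mathbb T$ large enough that $f_t$ descends to $\mathcal M$, and that the second component of (4.5) maps the cube into itself and is the identity near its boundary. Scaling $\chi_1$ to zero shows that (4.5) represents the generator of $H_n(\mathcal M)$. On $\Gamma$ we have $u_0\le s^2\,\mathbb E\|g\|^2=2s^2$. Therefore
$$\operatorname{lev}(f_0)\le\lambda+2s^2\le3\lambda/2 .$$

Consider a critical point of $f_t$ with value in $[3\lambda/2,2\lambda]$. It has $\|x\|\le\sqrt2$. If $\|z\|>1/\lambda$, then (4.4) and (3.6) give $2\lambda\|x\|=\chi(z)\|\nabla_xu_t\|\le3s$. This would imply $f_t\le s^2+9s^2/(4\lambda)<\lambda$, which is excluded. Thus $\|z\|\le1/\lambda$ and $f_t=u_t+\lambda\|x\|^2$ near the point. If its Hessian has at least $n$ nonpositive eigenvalues, Lemma 4.1 gives $\partial_tf_t\le Cs$.

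Since $CsT=C\lambda/T<\lambda/2$, Lemma 2.7 yields $\operatorname{lev}(f_T)<2\lambda$. By Lemma 2.6(a), there is $x_0$ such that $p_0=(x_0,J_0x_0)$ satisfies $f_T(p_0)\le2\lambda$. Then $\|x_0\|\le\sqrt2$ and $\|J_0x_0\|\le5$, so $u_T(p_0)\le2\lambda$. The Lipschitz bound gives $\bar U_T(p_0)\le2\lambda+5s$. The indices $K$ with $|K\delta-T|\le1$ have Poisson weight at least $1-T\delta$, so one of them has $U_K(p_0)<3\lambda$. ∎

We can now prove the main result.

**Theorem 4.3 (Dimension-free query and sample complexity).** Let Assumption 2.3 hold, and let $J$ be flat Gaussian with known law. For $\varepsilon\in(0,1/2)$, run Algorithm 1 with $\lambda=\min\{\lambda_0,(\varepsilon/18)^2\}$.

(i) With the exact oracle, the algorithm makes $\tilde O(\varepsilon^{-18})$ calls. With probability $1-o(1)$, its output satisfies
$$\|\psi(w)-J\phi(w)\|\le\varepsilon .$$

(ii) With the sampling oracle and any $\zeta\in(0,1)$, a total of $(1+\sigma^2/\zeta)\,\varepsilon^{-O(1)}$ calls gives the same conclusion with probability at least $1-\zeta-o(1)$.

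The probabilities include the draw of $J$. The $o(1)$ terms are uniform in $\phi$, $\psi$ and $\mathcal L$.

*Proof.* We treat both parts together, with $\zeta=0$ in (i).

*The simulated chain.* Since $\sum_k\gamma_k^2=1$, a covariance calculation shows that, given $J_0$, the matrices $Z_1,\dots,Z_K$ are independent with law $\mathcal L$. Also $\sum_k\gamma_kZ_k=J$, so
$$J_K=a^KJ_0+\sqrt{1-a^{2K}}\,J. \tag{4.6}$$
Extend the sequence $(Z_k,h_k)$ beyond $K$ by independent copies. It is then i.i.d. and independent of $J_0$, and every $J_k$ has law $\mathcal L$. The state $p_k$ is a function of $J_0$, $(Z_i,h_i)_{i\le k}$ and the sampling noise. Hence $(Z_{k+1},h_{k+1})$ is independent of $(K,J_k,p_k)$.

*Bounds on the iterates.* For a tolerance $\iota\le1/m$, let $\mathcal E$ be the event that

- $\|J\|,\|J_k\|,\|Z_k\|\le3$ and $\|h_k\|\le2$ for all $k\le(T+1)/\delta$, and
- each product with a vector $v$ is obtained with error at most $\iota\|v\|$.

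On $\mathcal E$, step 1 succeeds by Proposition 4.2. The exact iteration (3.1) is nonexpansive, and its iterates have norm at most $C\sqrt m$. The deviation $\Delta_i$ of the computed iterates from the exact ones satisfies $\Delta_{i+1}\le(1+C\iota)\Delta_i+C\iota\sqrt m$. Thus $\Delta_m\le C\iota m^{3/2}$. It follows that $\|x_k\|\le CK\sqrt m$ and
$$p_{k+1}=S_{\beta_k}(p_k;J_k,Z_{k+1},h_{k+1})+r_k,\qquad\|r_k\|\le C\iota(m^{3/2}+K\sqrt m).$$
Taking $\iota$ to be a sufficiently large fixed power of $\lambda$ ensures $\sum_k\|r_k\|\le\lambda/4$. By (3.3),
$$\|z_k-J_kx_k\|\le\lambda\qquad(k\le K). \tag{4.7}$$
In particular, on $\mathcal E$ we have $\|\hat p_k\|\le\rho$ for some $\rho$ depending only on $\lambda$.

With exact products, $\mathbb P(\mathcal E)=1-o(1)$. With mini-batches of size $1+\lceil Q\sigma^2/(\zeta\iota^2)\rceil$, Chebyshev's inequality and a union bound give $\mathbb P(\mathcal E)\ge1-\zeta-o(1)$. Together with (3.7), this gives the stated numbers of calls.

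*One stage.* Fix $k$. Let $Y=(K,\hat p_k)$ if stage $k$ is executed and $\|\hat p_k\|\le\rho$, and give $Y$ a dummy value otherwise. For fixed $\lambda$, this variable takes $e^{O(n\log n)}$ values, and it determines $\beta_k$. Lemma 2.5(c) provides $W\sim\mathcal L$, independent of $Y$, with
$$\mathbb E\|J_k-W\|_F^2=O(\log n).$$
The pair $(Z_{k+1},h_{k+1})$ is independent of $(Y,J_k,W)$.

By (3.4), the vectors $d$ and $Wd$ are obtained by applying matrices that are polynomial in $W$ and $W^\top$ to $h_{k+1}$ and $Z_{k+1}y$. On $\{\|W\|\le3\}$ these polynomials are Lipschitz in the Frobenius norm, with a constant depending only on $\lambda$. The two vectors to which they are applied are conditionally centered, with covariance at most $4I/n$. Replacing $J_k$ by $W$ therefore changes the result of the stage by a quantity of order $\sqrt{(\log n)/n}$ in probability. Replacing $p_k$ by $\hat p_k$ changes it by $O(n^{-1/2})$ on $\mathcal E$.

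Given a non-dummy value of $Y$, the variable
$$U_{K-k-1}\big(S_{\beta_k}(\hat p_k;W,Z_{k+1},h_{k+1})\big)$$
has mean $U_{K-k}(\hat p_k)$, by (3.5). As a function of $(W,Z,h)$, it is Lipschitz on $\{\|W\|,\|Z\|\le3,\ \|h\|\le2\}$ with a constant depending only on $\lambda$. Extend it from this set to a globally Lipschitz function with values in $[0,1]$. The extension agrees with it with probability $1-o(1)$, and has variance $o(1)$ by the Gaussian Poincaré inequality. Hence, on $\mathcal E\cap\{k<K\}$ and outside an event of probability $o(1)$,
$$U_{K-k-1}(p_{k+1})\le U_{K-k}(p_k)+3\|r_k\|+o(1).$$

*Conclusion.* The number of stages is bounded independently of $n$. Summing over them gives $U_0(p_K)<4\lambda$ on $\mathcal E$, outside an event of probability $o(1)$. Some $(x',z')\in\Gamma$ then lies at distance less than $2\sqrt\lambda$ from $p_K$. By (4.7), every such point satisfies $\|z'-J_Kx'\|\le8\sqrt\lambda$. This excludes the second part of $\Gamma$, so step 4 succeeds.

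Finally, (4.6) gives $\|J_K-J\|\le6a^K\le6e^{-(T-1)/2}\le10\sqrt\lambda$. Therefore $\|\psi(w)-J\phi(w)\|\le18\sqrt\lambda\le\varepsilon$. ∎

For small $n$, one can read off $J$ from $n$ exact products. Thus, at any fixed accuracy and confidence, a single bound on the number of exact products holds in all dimensions.

**Theorem 4.4 (Equilibria without monotonicity, potentiality or regularity).** Let Assumption 2.2 hold and let $\varepsilon\in(0,1/2)$. With the numbers of calls and the probabilities of Theorem 4.3, one can find $x\in\mathcal X$ such that
$$\max_{y\in\mathcal X}\langle F(x),x-y\rangle\le\varepsilon LR^2. \tag{4.8}$$
If each cost is convex in the player's own strategy, then $V_\alpha(x)\le V(x)\le\varepsilon LR^2$ for every $\alpha\ge0$.

*Proof.* Rescale so that $L=R=1$. We use the normal map [19]. For $w=(w_1,w_2)\in\mathbb R^{2n}$, write $x=\Pi_{\mathcal X}[w_1]$ and define
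$$\phi(w)=\binom x0,\qquad\psi(w)=\binom{\Phi\big(x,\Pi_{3\mathbb B}[\sqrt2\,w_2]\big)+w_1-x}{w_2},\qquad\hat J=\frac1{\sqrt2}\begin{pmatrix}0&0\\J&0\end{pmatrix}.$$
Assumption 2.3 holds in dimension $2n$, and $\hat J$ is flat Gaussian. Each product with $\hat J$ or $\hat J^\top$ costs one call.

Apply Theorem 4.3 with accuracy $\varepsilon/5$. When it succeeds and $\|J\|\le3$, we have $\|\Pi_{3\mathbb B}[\sqrt2w_2]-Jx\|\le\sqrt2\,\varepsilon/5$. Hence
$$\|F(x)+w_1-x\|\le(1+\sqrt2)\varepsilon/5\le\varepsilon/2 .$$
For $y\in\mathcal X$ we have $\langle w_1-x,x-y\rangle\ge0$ and $\|x-y\|\le2$. This proves (4.8), and (1.1) gives the last assertion. ∎

The proof of (4.8) uses neither convexity of the costs nor the product form of $\mathcal X$. For nonconvex costs it yields an approximate quasi-Nash equilibrium, that is, an approximate solution of the players' first-order conditions [17]. For a shared convex constraint it yields an approximate variational equilibrium.

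One might suspect that unlimited computation makes Theorem 4.3 true for every bounded random matrix. It does not.

**Theorem 4.5 (Gaussianity cannot be dropped).** For every large $n$, there are maps $\phi,\psi$ satisfying Assumption 2.3 in dimension $n+3$, and a centered random matrix $J$ of known law, with the following properties. The matrix satisfies (2.1) in dimension $n+3$, and $\|J\|\le3$ with probability $1-o(1)$. Every randomized algorithm that makes fewer than $\lfloor n^{1/5}\rfloor$ exact calls achieves $\|\psi(w)-J\phi(w)\|\le1/400$ only with probability $o(1)$.

*Proof.* Put $\ell=\lfloor n^{1/5}\rfloor$, $k=\ell^2$, $r=\lceil3k\log_2n\rceil$ and $\vartheta=1/20$.

*The matrix.* Identify $\mathbb F_2^n$ with $\{\pm n^{-1/2}\}^n$, fix a vector $c_0$ in this set, and let $\mathcal C_0=\{c_0\}$. Let $\mathcal C_1,\dots,\mathcal C_\ell$ be the images of independent, uniformly random affine maps $\mathbb F_2^r\to\mathbb F_2^n$. Union bounds show that, with probability $1-o(1)$,

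- any $2k$ rows of each linear part are linearly independent, so a uniform element of $\mathcal C_i$ has $2k$-wise independent uniform signs;
- any two differently indexed codewords have inner product at most $\mu=C\sqrt{r/n}$ in absolute value.

Fix such codebooks, and note that $\ell\mu\to0$. Choose $c_i\in\mathcal C_i$ independently and uniformly, and let $\pi$ be the path $(c_0,\dots,c_\ell)$. Set
$$M_\pi=\sum_{i<\ell}(c_{i+1}c_i^\top+c_ic_{i+1}^\top),\qquad J=0_{3\times3}\oplus\tfrac12(G+\vartheta M_\pi).$$
Here $G=(G_0+G_0^\top)/\sqrt2$, where $G_0$ is independent of $\pi$ and has independent $N(0,1/n)$ entries.

The summands of $M_\pi$ are centered and uncorrelated. Thus
$$\mathbb E\langle G+\vartheta M_\pi,M\rangle^2\le\big(2+4\vartheta^2(1+\ell/n)\big)\|M\|_F^2/n,$$
which gives (2.1). The norm bound follows from $\|M_\pi\|\le3$ and $\|G\|\to2$ in probability. For all codewords $c,c'$,
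$$\langle c',M_\pi c\rangle=\mathbf 1[cc'\text{ is an edge of }\pi]+o(1), \tag{4.9}$$
and $\max_{c,c'}|\langle c',Gc\rangle|\to0$ in probability.

*The equation.* Join all pairs of codewords in consecutive codebooks. Embed this graph in $\mathbb R^3$, using disjoint balls $B_c$ for the vertices and disjoint tubes, attached along end discs, for the edges. Center $B_{c_0}$ at the origin, and let $f(y)=y/\|y\|$.

On each tube choose a map to $S^2$ that agrees with $f$ on the lateral boundary and has degree $\pm1$ relative to $f$ on each cross-section. Fix the sign so that substituting this map for $f$ lowers the degree on the boundary of the tail ball by one, and raises it on the boundary of the head ball by one.

Let $f_\pi$ equal these maps on the tubes of $\pi$, and equal $f$ outside the tubes and balls of $\pi$. It has degree zero on $\partial B_{c_i}$ for $i<\ell$, so it extends over these balls with values in $S^2$. Extend it over $B_{c_\ell}$ with values in the unit ball. Choose every extension to depend only on the edges of $\pi$ at that vertex.

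Let $\phi_0$ be a continuous map from $\mathbb R^3$ to the convex hull of the codewords that equals $c$ on $B_c$ and interpolates linearly along the tubes. Define the closed sets
$$E_\pi=\{(y,z):|\langle c',z-\vartheta M_\pi\phi_0(y)\rangle|\le\vartheta/5\ \text{ for all codewords }c'\}.$$
Suppose that $(y,z)\in E_\pi\cap E_{\pi'}$ and that $y$ lies in a ball or a tube. Let $c$ be a vertex of weight at least $1/2$ in $\phi_0(y)$. The graph has no triangles, so (4.9), tested on the neighbors $c'$ of $c$, shows that $\pi$ and $\pi'$ have the same edges at $c$. Hence $f_\pi(y)=f_{\pi'}(y)$. For all other $y$, both maps equal $f(y)$.

By Tietze's theorem there is therefore a bounded continuous $\Upsilon$ with $\Upsilon(y,z)=f_\pi(y)$ on each $E_\pi$. Let $B_*$ be a ball centered at the origin that contains the embedded graph, and set
$$\phi(y,z)=(0,\phi_0(y)),\qquad\psi(y,z)=\big(\Upsilon(y,2z)+y-\Pi_{B_*}[y],\ z\big).$$
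These maps satisfy Assumption 2.3. Outside an event of probability $o(1)$, a residual of at most $\vartheta/20$ forces $(y,2z)\in E_\pi$. It then forces $\|f_\pi(y)+y-\Pi_{B_*}[y]\|<1$, and so $y\in B_{c_\ell}$. A successful algorithm thus identifies $c_\ell$.

*The endpoint stays hidden.* By symmetry of $J$, we may assume that the algorithm applies $G+\vart M_\pi$ to orthonormal vectors $v_1,\dots,v_\ell$, and that their span contains its guess for $c_\ell$. Let $P_t$ project onto the span of $v_1,\dots,v_t$. Given $\pi$ and the past, the new part of answer $t$ is Gaussian with mean $\vartheta(I-P_{t-1})M_\pi v_t$ and covariance $(I-P_{t-1}+v_tv_t^\top)/n$.

Let $\mathbb Q$ be the law of the experiment in which this mean retains only the summands $i<t$ of $M_\pi$. Define
$$X_t=n\sum_{j\le t}\sum_{i\ge j}\langle c_i,v_j\rangle^2,\qquad\text{so that}\qquad X_\ell=\sum_{i=1}^\ell n\|P_ic_i\|^2 .$$
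Under $\mathbb Q$, the codeword $c_i$ is independent of $c_0,\dots,c_{i-1}$ and $v_1,\dots,v_i$. For $j\le k$, the conditional $j$th moment of $n\|P_ic_i\|^2$ is therefore the same as for independent signs. Comparing signs with Gaussians by Jensen's inequality bounds it by $\mathbb E(2\chi^2_\ell)^j$. Expanding $X_\ell^k$ and conditioning successively gives
$$\mathbb E_{\mathbb Q}X_\ell^k\le\mathbb E(2\chi^2_k)^k\le(6k)^k,\qquad\text{and so}\qquad\mathbb Q(X_\ell>17k)\le e^{-k}.$$

The squared distance between the two means at step $t$ is at most $5\vartheta^2(X_t-X_{t-1})/n$. Moreover, $X_t$ is determined before answer $t$ is drawn. The likelihood ratio of those answers for which $X_t\le17k$ therefore has second moment at most $e^{85\vartheta^2k}\le e^{k/2}$ under $\mathbb Q$. Together with $\pi$ and the algorithm's seed, these answers determine whether $X_\ell>17k$. The Cauchy–Schwarz inequality gives
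$$\mathbb P(X_\ell>17k)\le e^{-k/4}.$$
A correct guess implies $X_\ell\ge n>17k$, so it has probability $o(1)$. ∎

## 5. Concluding remarks

When the unknown part of a game is a flat Gaussian matrix entering through a Lipschitz aggregate, a small **NI** gap can be reached with a number of observations independent of the dimension. Monotonicity, potentiality and regularity play no role. The only property of the known part that the proof uses is the topological one that guarantees an equilibrium exists.

The result gives no bound on running time. This limitation is natural at the present level of generality, since the case $J=0$ already contains every known convex game. It would be useful to identify classes of games whose value functions (3.5) can be approximated efficiently. The exponent 18 has not been optimized, and Theorem 4.5 concerns the general equation rather than the bilinear games (2.2). It remains open whether Theorem 4.3 extends to Gaussian laws that are not flat, to strongly log-concave laws, or to nonlinear Gaussian fields.
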